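# Sharp Regret Rates for Model-Based Mean-Field Reinforcement Learning with Matérn Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

In episodic Mean-Field Control (MFC) with unknown dynamics, a learner steers an infinite population of identical agents through a common Lipschitz policy. Pásztor, Bogunovic and Krause bounded the regret of this problem by an information gain, and expected the resulting kernel bandit rate to be unavoidable. Their learner also observes the distribution of the population. We determine what this observation is worth for Matérn dynamics of smoothness $\nu>1$, assuming that the population has a bounded density and that actions affect the next state. Let $p$ be the state dimension, and let $d$ count the action coordinates and population statistics that enter the unknown dynamics. The minimax regret over $T$ episodes is $\Theta(1)$ for $d<\nu$, $\Theta(T^{(d-\nu)/(p+d)})$ for $\nu<d<2\nu+p$, and $\Theta(T^{1-(2\nu+p)/(2d)})$ for $d>2\nu+p$. The middle rate is below $\sqrt T$, and its exponent *decreases* with the state dimension. The lower bounds hold even if the learner is told the noiseless transition of every agent. The upper bounds use no individual transitions, because two anonymous snapshots of the population, taken under suitably perturbed policies, reveal the transition map along the policy.

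## 1 Introduction

Mean-Field Control models a central controller that coordinates many interchangeable agents, such as the vehicles of a fleet. When the dynamics are unknown, the controller has to learn them from the policies it deploys. Pásztor et al. (2023) proposed the optimistic algorithm M³-UCRL for this task. Their regret bound is $\sqrt{TI_T}$ times a power of a confidence parameter, where $I_T$ is the accumulated uncertainty of the statistical model. By analogy with kernel bandits, they expected the factor $\sqrt{TI_T}$ to be necessary.

For a Matérn kernel of smoothness $\nu$ on $D$ inputs, the kernel bandit rate is $T^{(\nu+D)/(2\nu+D)}$ up to logarithms (Scarlett et al., 2017; Vakili et al., 2021). This rate describes a learner that receives one noisy function value at a time. An MFC learner also sees the next distribution of the population. That distribution has no sampling error and aggregates a continuum of transitions. However, it is anonymous: it does not say which agent went where.

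We show that, under a weak nondegeneracy condition, anonymity costs only a constant factor in regret. We also identify the resulting rate.

**Related work.** Huang et al. (2024a) give sample complexity bounds for MFC with general function approximation. Huang et al. (2024b) prove an exponential lower bound for tabular MFC with a general Lipschitz dependence on the distribution. The algorithms in both works learn from sampled trajectories. We keep the observation model of Pásztor et al. (2023) and study the dependence on $T$.

For single-agent MDPs with Sobolev transition densities, Hu and Simchi-Levi (2026) find a minimax exponent with two regimes, both above $1/2$. Like us, they exploit bounded state densities and a norm budget shared between states. For noise-free Matérn bandits with $\nu<D$, the optimal exponent is $1-\nu/D$ (Li and Scarlett, 2024; Iwazaki, 2025). Our exponents are strictly smaller, so the absence of noise does not by itself explain them.

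Learning a map from unpaired inputs and outputs is known as uncoupled regression. Rigollet and Weed (2019) treat monotone maps, and Botvinick-Greenhouse and Yang (2026) recover diffeomorphisms from the images of finitely many densities. Our maps need not be injective. The input distribution stays fixed, and we perturb the actions.

Several of our tools are borrowed. Lemma 2 is a variant of the estimates of DeVore et al. (2013), Wenzel et al. (2023) and Iwazaki (2025). Dominating all state distributions by one measure is the coverability idea of Xie et al. (2023). Removing degeneracies by random perturbation is in the spirit of Hunt et al. (1992). Hidden bump functions are the standard device for kernel lower bounds (Bull, 2011; Scarlett et al., 2017).

**Main contributions.** We prove that two anonymous snapshots recover a Lipschitz transition map to any accuracy (Theorem 1). We build an optimistic algorithm on this procedure and bound its regret (Theorem 2). We then construct instances showing that the bound is optimal up to constants, apart from logarithmic gaps at two boundary cases (Theorem 3). For example, take planar states and actions, $\nu=3/2$, and unknown dynamics that depend on the state and action only. The kernel bandit exponent is $11/14$ and the noise-free bandit exponent is $5/8$. The minimax exponent for MFC is $1/8$.

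## 2 Problem Statement

States lie in $\mathbb R^p$ and actions in $\mathcal A=[0,1]^q$, with $p,q\ge1$. Let $\mathcal P$ be the set of probability measures on $\mathbb R^p$ with a finite first moment, equipped with the Wasserstein distance $W_1$. Product spaces carry the sum of their metrics. There are $T\ge2$ episodes of length $H\ge2$, and $T$ is known.

**System Dynamics.** Before each episode, the learner selects a profile $\pi=(\pi_0,\dots,\pi_{H-1})$. The admissible set $\Pi$ consists of all profiles of $L_\pi$-Lipschitz maps $\mathbb R^p\times\mathcal P\to\mathcal A$. An agent starts from $s_0\sim\mu_0\in\mathcal P$ and follows
$$
a_h=\pi_h(s_h,\mu_h),\qquad s_{h+1}=f(s_h,a_h,\mu_h)+\omega_h,
$$
where $\mu_h$ is the law of $s_h$. The noise vectors $\omega_h$ are i.i.d. with a finite first moment. Their law and $\mu_0$ are known.

**Mean-field Flow.** As in Pásztor et al. (2023), the learner observes the distributions $\mu_h$ and the trajectory of one agent. Write $F_h(s)=f(s,\pi_h(s,\mu_h),\mu_h)$. Then $\mu_{h+1}$ is the convolution of the image measure $(F_h)_\#\mu_h$ with the noise law.

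When $f$ is bounded, $\mu_{h+1}$ determines this image measure. Indeed, the characteristic function of the noise is nonzero near the origin, so division gives the characteristic function of $(F_h)_\#\mu_h$ there. The latter is entire, because the measure has compact support. We therefore treat $(F_h)_\#\mu_h$ as observed, and call it a *snapshot*.

Let $\mathcal H_\beta(\mathbb R^n)$ be the Sobolev space with norm
$$
\|u\|_\beta^2=\int(1+|\xi|^2)^{\beta+n/2}|\hat u(\xi)|^2\,d\xi ,
$$
where $\hat u$ is the unitary Fourier transform. Up to equivalence of norms, this is the reproducing kernel Hilbert space of the Matérn kernel of smoothness $\beta$. We use the same notation for vector-valued functions.

**Assumption 1 (Matérn dynamics).** The dynamics are $f=f_g$, where
$$
f_g(s,a,\mu)=f_0(s,a,\mu)+g(s,a,m(\mu)).
$$
The bounded nominal model $f_0$, the statistics $m:\mathcal P\to[0,1]^k$ with $k\ge0$, and the reward $r(s,a,\mu)\in[-L,L]$ are known and $L$-Lipschitz. Also, $0<L_\pi\le L$. With $d=q+k$, the unknown function $g:\mathbb R^{p+d}\to\mathbb R^p$ satisfies $\|g\|_\nu\le B$, where $\nu>1$ and $B>0$ are known.

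**Assumption 2 (Diffuse population).** There is a known function $w:\mathbb R^p\to[0,\Lambda]$ with $\int w\le\Lambda$ such that, under the true dynamics and any $\pi\in\Pi$, every $\mu_h$ has a density bounded by $w$.

**Assumption 3 (Actuation).** For every $(s,\mu)$, the Jacobian $\partial_af(s,a,\mu)$ is a nonzero matrix for almost every $a\in\mathcal A$.

Since $\nu>1$, Fourier inversion and Cauchy–Schwarz bound $g$ and $\nabla g$ by a constant times $B$. All models $f_g$ therefore share a known Lipschitz constant $L_f$. Assumption 2 holds for some $\Lambda$ if $\mu_0$ has a bounded density and the noise is a nondegenerate Gaussian or has a bounded, compactly supported density. Assumption 3 asks for neither a lower bound on the Jacobian nor full rank.

**Performance metric.** Let $J(\pi,g)=\mathbb E\sum_{h=0}^{H-1}r(s_h,a_h,\mu_h)$ under the dynamics $f_g$, and let $J^*(g)=\sup_{\pi\in\Pi}J(\pi,g)$. The regret of the played profiles $\pi^1,\dots,\pi^T$ is
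$$
R_T=\sum_{t=1}^T\big(J^*(g)-J(\pi^t,g)\big).
$$
For fixed parameters $(p,q,k,\nu,H,B,L,\Lambda)$, the minimax regret is
$$
\mathfrak R_T=\sup_{\text{known data}}\ \inf_{\text{learners}}\ \sup_g\ \mathbb E R_T .
$$
The known data are $f_0,m,r,\mu_0,w,L_\pi$ and the noise law. Both suprema are subject to Assumptions 1–3. Unless stated otherwise, constants $c,C>0$ depend only on the fixed parameters.

## 3 The L-UCRL Algorithm

Our algorithm, *Labeling UCRL* (L-UCRL), converts snapshots into input–output pairs. It then plans optimistically over the models that fit these pairs.

**Statistical Model.** Suppose two episodes use the same policies before step $h$. The flow is deterministic, so both reach the same distribution $\mu$ and face the same map $\phi=f(\cdot,\cdot,\mu)$. The next theorem exploits this. It needs no kernel assumption.

**Theorem 1 (Labeling).** *Let an atomless probability measure $\mu$ on $\mathbb R^p$, a compact set $K$, and a Lipschitz map $b:\mathbb R^p\to[\theta,1-\theta]^q$ be known, where $0<\theta<1/2$. Let $\phi:\mathbb R^p\times\mathcal A\to\mathbb R^p$ be unknown, bounded, and Lipschitz with a known constant. Suppose that for every $s$ we have $\partial_a\phi(s,a)\ne0$ for almost every $a$.*

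*For all $\varepsilon\in(0,\theta/2)$ and $\eta,\delta>0$, there is a randomized procedure with the following steps.*

1. *It draws $u:\mathbb R^p\to\mathbb R^q$ from a law depending only on $p,q,\varepsilon$. It observes $F_\#\mu$, where $F(s)=\phi(s,b(s)+u(s))$.*
2. *It draws $v:\mathbb R^p\to\mathbb R^q$. It observes $F'_\#\mu$, where $F'(s)=\phi(s,b(s)+u(s)+v(s))$.*
3. *It returns $\hat F$ such that, with probability at least $1-\delta$, $|\hat F-F|\le\eta$ on all of $K\cap\operatorname{supp}\mu$.*

*The maps $u$ and $v$ are always $\varepsilon$-Lipschitz and bounded by $\varepsilon$.*

The proof is in Appendix B. The first perturbation makes the snapshot atomless, so that small random neighborhoods have well-separated images. The second places exactly $i$ tiny bumps in the $i$-th neighborhood. The difference of the two snapshots is then supported on clusters, and the cluster with $i$ pieces marks the image of the $i$-th neighborhood.

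**Algorithm.** Fix a confidence level $\delta\in(0,1)$ and a closed ball $K$ with $\int_{K^c}w\le1/T$. Set
$$
n=\lceil T/H\rceil,\qquad \theta=\frac1{4T},\qquad \varepsilon=\frac{\theta\min\{1,L_\pi\}}3,\qquad \eta=\tfrac12\,n^{-\frac12-\frac{2\nu+p}{2d}} .
$$
Each call to Theorem 1 uses these values and failure probability $\delta/T$.

> **Algorithm 1 (L-UCRL).** Start with $\mathcal G_1=\{\tilde g:\|\tilde g\|_\nu\le B\}$. Run rounds $j=1,\dots,n$, stopping after $T$ episodes.
>
> 1. Choose $(\pi_j,g_j)\in\Pi\times\mathcal G_j$ whose value $J(\pi_j,g_j)$ is within $1/T$ of the supremum.
> 2. Draw independent first perturbations $u_{j,h}$. Play the *base profile* $\bar\pi_{j,h}=(1-2\theta)\pi_{j,h}+\theta\mathbf 1+u_{j,h}$, and observe its flow $(\mu_{j,h})_h$.
> 3. For each $h=0,\dots,H-2$, play $\bar\pi_j$ again, with the second perturbation added at step $h$ only. Obtain the labels $\hat F_{j,h}$ on $K_{j,h}=K\cap\operatorname{supp}\mu_{j,h}$.
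> 4. Let $\mathcal G_{j+1}$ consist of those $\tilde g\in\mathcal G_j$ that satisfy
> $$|f_{\tilde g}(s,\bar\pi_{j,h}(s,\mu_{j,h}),\mu_{j,h})-\hat F_{j,h}(s)|\le\eta\quad\text{for all }h\le H-2,\ s\in K_{j,h}.$$
> If this set is empty, play arbitrarily from then on.

Each round takes $H$ episodes. The profiles in steps 2 and 3 are admissible, because $2\varepsilon<\theta$ and $(1-2\theta)L_\pi+2\varepsilon\le L_\pi$. As in M³-UCRL, an oracle solves the planning problem in step 1.

**Remark 1.** Theorem 1 relies on exact observation of the distributions, and we do not claim that it is numerically stable. Corollary 2 below attains the same regret by ordinary averaging when polynomially many agents are tracked.

## 4 Theoretical Analysis

We state the results here and prove them in Appendices C and D.

**Regret Upper Bound.**

**Theorem 2.** *Under Assumptions 1–3, with probability at least $1-\delta$, L-UCRL satisfies*
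$$
R_T\le C\cdot\begin{cases}
1,& d<\nu,\\
\log T,& d=\nu,\\
T^{\frac{d-\nu}{p+d}},& \nu<d<2\nu+p,\\
\sqrt{T\log T},& d=2\nu+p,\\
T^{1-\frac{2\nu+p}{2d}},& d>2\nu+p.
\end{cases}
$$
*The constant does not depend on $\delta$. With $\delta=1/T$, the same bounds hold for $\mathbb ER_T$.*

Once the labels are known, each state $s$ hosts its own noise-free learning problem in the $d$ variables $(a,m)$, and the population works on all of these problems at once. Every slice $g(s,\cdot)$ has smoothness $\nu$. On average over $s$, the slices have smoothness $\nu+p/2$. We use the first fact for the most uncertain rounds at each state, and the second for the remaining rounds.

**Regret Lower Bound.** Call a learner *fully informed* if, after each episode, it also receives every map $F_h$ on $\operatorname{supp}\mu_h$ and the trajectories of any number of agents.

**Theorem 3.** *Let $H\ge3$, and let $L$ and $\Lambda$ exceed a constant depending only on $p$ and $k$. In each case below and for every $T$, there are known data such that every fully informed learner incurs the stated regret for some $g$. Assumptions 1–3 hold, the noise is bounded, and the agents remain in a compact set.*

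*(a) For every prescribed $L_\pi\in(0,L]$,*
$$\mathbb ER_T\ge c(L_\pi)\max\big\{1,\,T^{\frac{d-\nu}{p+d}}\big\}.$$

*(b) If $d>2\nu+p$, then for a suitable $L_\pi$ of order $T^{-1/d}$,*
$$\mathbb ER_T\ge c\,T^{1-\frac{2\nu+p}{2d}}.$$
*If also $\nu\ge1+p/2$, this holds for every prescribed $L_\pi\in(0,L]$, with $c=c(L_\pi)$.*

Hiding a bump is not enough for (a), since a single policy can test many locations in one episode. We add a known toll to the reward, on a grid whose width depends on $T$. A Lipschitz policy cannot test a location without sending a neighborhood of agents through the toll. Each test therefore has a price, however many are run in parallel.

**Corollary 1.** *For $H,L,\Lambda$ as in Theorem 3,*
$$
\mathfrak R_T\asymp\begin{cases}
1,& d<\nu,\\
T^{\frac{d-\nu}{p+d}},& \nu<d<2\nu+p,\\
T^{1-\frac{2\nu+p}{2d}},& d>2\nu+p.
\end{cases}
$$
*The same rates hold for fully informed learners, and for learners that see only the flow. At $d=\nu$ and $d=2\nu+p$, the bounds differ by factors $\log T$ and $\sqrt{\log T}$, respectively.*

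With $D=p+d$, the middle exponent equals $1-(\nu+p)/D$. Compared with a noise-free bandit on the same inputs, the population is thus worth $p$ additional derivatives.

**Bounds with Tracked Agents.** A fleet operator can often follow individual vehicles. In that case neither deconvolution nor actuation is needed.

**Corollary 2.** *Let Assumptions 1 and 2 hold, with $w$ supported in a ball of radius $R$ and with centered $\sigma$-sub-Gaussian noise. Suppose the learner also observes $N$ independent agents in each episode. The bounds of Theorem 2 are attainable once $N\ge C'T^{C}\log(2/\delta)$, where $C'$ may also depend on $R$ and $\sigma$.*

## 5 Conclusion

For diffuse, actuated systems with Matérn dynamics, we found how far the regret bound of Pásztor et al. (2023) can be improved in $T$. The optimal rate is polynomially below the kernel bandit rate, and anonymous snapshots achieve it.

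Our constants may be exponential in $H$, and we have not optimized them. Besides the two logarithmic gaps, we leave three questions open: 1) the rate for a *fixed* $L_\pi$ when both $d>2\nu+p$ and $\nu<1+p/2$; 2) the rate from snapshots without Assumption 3; 3) the rate from snapshots of finite precision.

## A Preliminaries on Matérn Spaces

**Lemma 1 (Slices).** *For $e\in\mathcal H_\nu(\mathbb R^{p+d})$, the slices $e(s,\cdot)$, viewed as functions on $\mathbb R^d$, satisfy*
$$
\sup_s\|e(s,\cdot)\|_\nu\le C\|e\|_\nu,\qquad \int_{\mathbb R^p}\|e(s,\cdot)\|_{\nu+p/2}^2\,ds\le\|e\|_\nu^2 .
$$

*Proof.* Let $\tau=\nu+(p+d)/2$. The Fourier transform of the slice at $\zeta$ is $(2\pi)^{-p/2}\int\hat e(\xi,\zeta)\exp(is\cdot\xi)\,d\xi$. The first bound follows from Cauchy–Schwarz and
$$
\int_{\mathbb R^p}(1+|\xi|^2+|\zeta|^2)^{-\tau}d\xi=C(1+|\zeta|^2)^{-\nu-d/2}.
$$
By Plancherel's theorem in $s$, the integral in the second bound equals $\iint(1+|\zeta|^2)^\tau|\hat e|^2\,d\xi\, d\zeta\le\|e\|_\nu^2$. ∎

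Let $\kappa_x\in\mathcal H_\beta(\mathbb R^d)$ represent evaluation at $x$. For $x_1,\dots,x_n\in[0,1]^d$ and $\lambda>0$, define the posterior variances
$$
\sigma_j^2=\min_{c\in\mathbb R^{j-1}}\Big\{\Big\|\kappa_{x_j}-\sum_{i<j}c_i\kappa_{x_i}\Big\|_\beta^2+\lambda|c|^2\Big\}.\tag{1}
$$

**Lemma 2 (Posterior variances).**

*(a) Every scalar or vector-valued $e\in\mathcal H_\beta(\mathbb R^d)$ satisfies*
$$|e(x_j)|\le\sigma_j\Big(\|e\|_\beta^2+\lambda^{-1}\sum_{i<j}|e(x_i)|^2\Big)^{1/2}.$$

*(b) The $\ell$-th largest of the $\sigma_j^2$ is at most $C_{\beta,d}\,(\ell^{-2\beta/d}+\lambda)$.*

*Proof.* (a) For scalar $e$, write $e(x_j)=\langle e,\kappa_{x_j}-\sum_i c_i\kappa_{x_i}\rangle+\sum_i c_ie(x_i)$ and apply Cauchy–Schwarz. For vector-valued $e$, apply this to the component in the direction of $e(x_j)$.

(b) Fix a smooth cutoff $\chi$ that equals one on $[0,1]^d$ and is supported in $(-1,2)^d$. The Fourier coefficients $c_\zeta(u)$ of $\chi u$ on $[-1,2]^d$ satisfy
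$$
\sum_{\zeta\in\mathbb Z^d}(1+|\zeta|^2)^{\beta+d/2}|c_\zeta(u)|^2\le C\|u\|_\beta^2.
$$
This standard bound follows from Parseval's identity and the Leibniz rule for integer Sobolev orders, and from interpolation for the others. By Cauchy–Schwarz, truncating the series to $|\zeta|_\infty\le R$ has uniform error at most $C(1+R)^{-\beta}\|u\|_\beta$. The truncation uses $(2R+1)^d$ real linear functionals of $u$. Hence, for every $i\ge1$, there is a subspace $V_i$ of dimension at most $i$ with $\operatorname{dist}(\kappa_x,V_i)\le Ci^{-\beta/d}$ for all $x\in[0,1]^d$.

Take any set $I$ of $\ell$ indices. Let $\tau_1\ge\dots\ge\tau_\ell$ be the eigenvalues of the Gram matrix of $(\kappa_{x_j})_{j\in I}$. Its trace is at most $C\ell$, and the Eckart–Young theorem gives
$$
\sum_{i'>i}\tau_{i'}\le\sum_{j\in I}\operatorname{dist}(\kappa_{x_j},V_i)^2\le C\ell\, i^{-2\beta/d}.
$$
Using this at $\lfloor i/2\rfloor$ for $i\ge2$, and the trace for $i=1$, yields $\tau_i\le C\ell\, i^{-1-2\beta/d}$. Thus
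$$
\tau_i+\lambda\le(\ell/i)^{1+2\beta/d}\,(C\ell^{-2\beta/d}+\lambda).
$$

Put $y_j=(\kappa_{x_j},\sqrt\lambda\,\mathbf e_j)\in\mathcal H_\beta\oplus\mathbb R^n$. The squared distance from $y_j$ to the span of its predecessors is $\sigma_j^2+\lambda$. Keeping only the predecessors in $I$ can only increase this distance. Gram–Schmidt therefore gives
$$
\prod_{j\in I}(\sigma_j^2+\lambda)\le\prod_{i=1}^\ell(\tau_i+\lambda)\le\Big(\frac{\ell^\ell}{\ell!}\Big)^{1+2\beta/d}(C\ell^{-2\beta/d}+\lambda)^\ell .
$$
Let $I$ index the $\ell$ largest variances, use $\ell^\ell/\ell!\le3^\ell$, and take $\ell$-th roots. ∎

## B Labeling Proof

We work in the setting of Theorem 1 and use the following elementary fact.

**(★)** For a vector-valued function of one real variable, a zero at which the derivative exists and is nonzero is an isolated zero. There are therefore at most countably many such zeros.

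### B.1 The two perturbations

Let $\xi_0,\dots,\xi_p$ be independent and uniform on the ball of radius $\varepsilon/(p+1)$ in $\mathbb R^q$. Set
$$u(s)=\xi_0+\sum_{i=1}^p\xi_i\tanh(s_i).$$
This map is $\varepsilon$-Lipschitz and bounded by $\varepsilon$.

**Lemma 3.** *Almost surely, $F_\#\mu$ is atomless.*

*Proof.* Fix $s$ and $y$. By (★) and Fubini's theorem, for each coordinate $i$ the set of $a$ with $\phi(s,a)=y$ and $\partial_{a_i}\phi(s,a)\ne0$ is Lebesgue null. Since $\partial_a\phi\neq0$ almost everywhere, every level set of $\phi(s,\cdot)$ is null. It follows that $\{(a,a'):\phi(s,a)=\phi(s',a')\}$ is null for all $s,s'$.

For $s\ne s'$, the linear map $\xi\mapsto(u(s),u(s'))$ is onto $\mathbb R^{2q}$, so this pair has a density. Hence $\mathbb P(F(s)=F(s'))=0$. The diagonal is $\mu\otimes\mu$-null because $\mu$ is atomless. By Fubini's theorem, almost surely $(\mu\otimes\mu)\{F(s)=F(s')\}=0$, which excludes atoms of $F_\#\mu$. ∎

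From now on, fix such a $u$ and put $\bar b=b+u$. We need bumps that always leave a trace in the snapshot, although $\partial_a\phi$ has no known lower bound.

**Lemma 4.** *Let $U$ be an open ball of radius at most one with $\mu(U)>0$. There is a random $\varepsilon$-Lipschitz map $v_U:\mathbb R^p\to\mathbb R^q$ that vanishes outside $U$, has a law depending only on $U,q,\varepsilon$, and almost surely satisfies*
$$
\int_U\big[\phi(s,\bar b(s)+v_U(s))-\phi(s,\bar b(s))\big]\,\mu(ds)\ne0 .
$$

*Proof.* Let $\psi(s)=\operatorname{dist}(s,U^c)$, and enumerate the monomials on $\mathbb R^p$ as $P_0=1,P_1,P_2,\dots$. Choose $c_i>0$ with $\sum_ic_i\operatorname{Lip}(\psi P_i)\le\varepsilon$. Let $\zeta_i$ be independent and uniform on the unit ball of $\mathbb R^q$, and set
$$v_U=\sum_{i\ge0}c_i\zeta_i\psi P_i .$$
Then $v_U$ is $\varepsilon$-Lipschitz and $|v_U|\le\varepsilon\psi\le\varepsilon$. In particular, all actions stay in the interior of $\mathcal A$. Denote the integral in the statement by $\Psi(\zeta)$.

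For each $s\in U$, the vector $v_U(s)$ has a density, because of the term $\zeta_0$. By Fubini's theorem, almost surely the Jacobian $A(s)=\partial_a\phi(s,\bar b(s)+v_U(s))$ exists and is nonzero for $\mu$-almost every $s\in U$. For such $\zeta$, dominated convergence shows that the partial derivatives of $\Psi$ exist, with
$$
\frac{\partial\Psi}{\partial\zeta_i}=c_i\int_UA(s)\psi(s)P_i(s)\,\mu(ds).
$$
These matrices cannot all vanish. Otherwise, density of the polynomials in $C(\bar U)$ would force $A\psi=0$ $\mu$-almost everywhere on $U$.

Thus, almost surely, $\Psi$ has a nonzero partial derivative in some scalar coordinate of $\zeta$. For each fixed coordinate, (★) and Fubini's theorem give probability zero to the event that $\Psi=0$ while this partial derivative exists and is nonzero. A countable union over the coordinates finishes the proof. ∎

### B.2 Proof of Theorem 1

Let $\Gamma=L_\phi(2+\operatorname{Lip}(b))$, where $L_\phi$ is the known Lipschitz constant of $\phi$. Then $F$ is $\Gamma$-Lipschitz.

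After the first snapshot, the learner knows the function
$$Q(t)=\sup_yF_\#\mu\big(\bar B(y,t)\big).$$
Since $F_\#\mu$ is atomless and compactly supported, $Q(t)\to0$ as $t\to0$. Let $E_1,\dots,E_\ell$ be sets of positive $\mu$-measure, with repetitions allowed. If the points $x_i\sim\mu(\cdot\mid E_i)$ are independent, then
$$
\mathbb P\big(|F(x_i)-F(x_{i'})|\le t\text{ for some }i\ne i'\big)\le\frac{\ell^2Q(t)}{\min_i\mu(E_i)}.\tag{2}
$$
The learner knows the right-hand side and can make it arbitrarily small by its choice of $t>0$.

**Step 1: Choosing the neighborhoods.** Put $r_0=\min\{1,\eta/(4\Gamma)\}$, and take an $r_0$-net $z_1,\dots,z_\ell$ of $K\cap\operatorname{supp}\mu$ consisting of points of that set. Draw $x_i\sim\mu(\cdot\mid B(z_i,r_0))$ independently. By (2), choose $r_1\le r_0$ so that, with probability at least $1-\delta/2$, the points $F(x_i)$ are pairwise more than $10\Gamma r_1$ apart.

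**Step 2: Writing the labels.** Almost surely, every ball $B(x_i,r_1)$ has positive measure. For each $i$, draw $i$ points $x_{i,1},\dots,x_{i,i}$ from $\mu(\cdot\mid B(x_i,r_1))$, all independently. Apply (2) conditionally on the $x_i$. Choose $r_2\le r_1/2$ so that, with probability at least $1-\delta/2$, all points $F(x_{i,l})$ are pairwise more than $10\Gamma r_2$ apart.

If the closures of the balls $U_{i,l}=B(x_{i,l},r_2)$ are not pairwise disjoint, set $v=0$. Otherwise set $v=\sum_{i,l}v_{U_{i,l}}$, using Lemma 4. The summands have disjoint supports, so $v$ is $\varepsilon$-Lipschitz and $|v|\le\varepsilon r_2$.

Assume from now on that both separation events hold. The centers $x_{i,l}$ are then more than $10r_2$ apart, so the closures are disjoint.

**Step 3: Reading the labels.** The learner knows the signed measure
$$
\Delta=F'_\#\mu-F_\#\mu=\sum_{i,l}\Delta_{i,l},\qquad \Delta_{i,l}=F'_\#(\mu|_{U_{i,l}})-F_\#(\mu|_{U_{i,l}}).
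$$
By Lemma 4, almost surely every $\Delta_{i,l}$ has a nonzero first moment, so its support $S_{i,l}$ is nonempty. Since $|F'-F|\le\Gamma r_2$,
$$
S_{i,l}\subset\bar B(F(x_{i,l}),2\Gamma r_2)\subset\bar B(F(x_i),2\Gamma r_1).
$$
The sets $S_{i,l}$ have diameters at most $4\Gamma r_2$ and mutual distances greater than $6\Gamma r_2$. They therefore partition $\operatorname{supp}\Delta$, and they are the classes of the relation $|y-y'|\le5\Gamma r_2$ on it. In the same way, the sets $S_i=\bigcup_lS_{i,l}$ are the classes of the relation $|y-y'|\le5\Gamma r_1$.

Both partitions can be read off $\Delta$. The learner identifies $S_i$ as the unique coarse class that contains exactly $i$ fine classes, and picks any $y_i\in S_i$. For $s\in K\cap\operatorname{supp}\mu$, it returns $\hat F(s)=y_i$, where $z_i$ is a nearest net point. Then
$$
|\hat F(s)-F(s)|\le|y_i-F(x_i)|+\Gamma|x_i-s|\le2\Gamma r_1+2\Gamma r_0\le\eta .\qquad∎
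$$

## C Regret Bound Proof

### C.1 Comparing two models

Write $\|\pi-\tilde\pi\|_\infty$ for the uniform distance between two profiles.

**Lemma 5.** *Let $\pi,\tilde\pi\in\Pi$ and $\|g\|_\nu,\|\tilde g\|_\nu\le B$. Let $(\mu_h)$ be the flow of $(\pi,g)$, and put $\mathcal E_h=\int|(g-\tilde g)(s,\pi_h(s,\mu_h),m(\mu_h))|\,\mu_h(ds)$. Then*
$$
|J(\pi,g)-J(\tilde\pi,\tilde g)|\le C\Big(\|\pi-\tilde\pi\|_\infty+\sum_{h=0}^{H-2}\mathcal E_h\Big).
$$

*Proof.* Run both systems with the same initial state and noise. Let $D_h=\mathbb E|s_h-\tilde s_h|$, so that $D_0=0$ and $W_1(\mu_h,\tilde\mu_h)\le D_h$. The expected distance between $(s_h,a_h,\mu_h)$ and $(\tilde s_h,\tilde a_h,\tilde\mu_h)$ is at most
$$D_h'=(2+2L)D_h+\|\pi-\tilde\pi\|_\infty .$$
Adding and subtracting $f_{\tilde g}(s_h,a_h,\mu_h)$ gives $D_{h+1}\le L_fD'_h+\mathcal E_h$. The two values differ by at most $L\sum_{h=0}^{H-1}D_h'$. Iterating the recursion proves the claim. ∎

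### C.2 Proof of Theorem 2

**Step 1: The labels are accurate.** Condition on the rounds before $j$ and on $u_{j,0},\dots,u_{j,h-1}$. This fixes $\mu=\mu_{j,h}$, which is atomless by Assumption 2, while $u_{j,h}$ remains independent. Theorem 1 applies with $\phi=f(\cdot,\cdot,\mu)$ and $b=(1-2\theta)\pi_{j,h}(\cdot,\mu)+\theta\mathbf 1$.

At most $T$ calls are completed, so with probability at least $1-\delta$ all labels are accurate to within $\eta$. We work on this event. In particular, $g\in\mathcal G_j$ for all $j\le n$.

**Step 2: Optimism.** Put $e_j=g-g_j$, so that $\|e_j\|_\nu\le2B$. Define
$$
x_{j,h}(s)=\big(\bar\pi_{j,h}(s,\mu_{j,h}),\,m(\mu_{j,h})\big)\in[0,1]^d,\qquad \mathcal E_{j,h}=\int|e_j(s,x_{j,h}(s))|\,\mu_{j,h}(ds).
$$
Every profile $\pi'$ played in round $j$ is within $C/T$ of both $\pi_j$ and $\bar\pi_j$. Optimism and two applications of Lemma 5 give
$$
J^*(g)-J(\pi',g)\le J(\pi_j,g_j)-J(\bar\pi_j,g)+\frac CT\le\frac CT+C\sum_{h=0}^{H-2}\mathcal E_{j,h}.\tag{3}
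$$
It remains to bound $\sum_j\mathcal E_{j,h}$ for a fixed $h$, which we drop from the notation.

**Step 3: One learning problem per state.** Let $I(s)=\{j\le n:s\in K_j\}$. We have $\mu_j(K_j^c)\le1/T$, and the $e_j$ are uniformly bounded. Assumption 2 therefore gives
$$
\sum_{j=1}^n\mathcal E_j\le C+\int\sum_{j\in I(s)}|e_j(s,x_j(s))|\,w(s)\,ds.\tag{4}
$$
Set $\lambda=4n\eta^2=n^{-(2\nu+p)/d}$. For $\beta\in\{\nu,\nu+p/2\}$, define $\sigma_{\beta,j}(s)$ by (1), applied to the sequence $(x_j(s))_{j\in I(s)}$.

If $i<j$ and $i\in I(s)$, then both $g$ and $g_j$ fit the label of round $i$ at $s$. Hence $|e_j(s,x_i(s))|\le2\eta$. Lemma 2(a) gives
$$
|e_j(s,x_j(s))|\le\big(\|e_j(s,\cdot)\|_\beta+1\big)\,\sigma_{\beta,j}(s),\qquad j\in I(s),\tag{5}
$$
whenever the norm is finite. By Lemma 1, it is finite for almost every $s$. For $\ell\le n$ we have $\lambda\le\ell^{-2\beta/d}$. So by Lemma 2(b), the $\ell$-th largest of the numbers $\sigma_{\beta,j}(s)$ is at most $C\ell^{-\beta/d}$, for every $s$.

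**Step 4: Combining the two smoothness levels.** Fix an integer $n_0\in[0,n]$. Let $I_1(s)\subset I(s)$ index the $n_0$ largest values of $\sigma_{\nu+p/2,j}(s)$, or all of them if there are fewer. Break ties by index, and let $I_2(s)=I(s)\setminus I_1(s)$.

On $I_1(s)$, use (5) with $\beta=\nu$ and the first bound of Lemma 1. Any $n_0$ of the numbers $\sigma_{\nu,j}(s)$ sum to at most $C\sum_{\ell\le n_0}\ell^{-\nu/d}$. Since $\int w\le\Lambda$, the contribution of $I_1$ to (4) obeys a bound of the same form.

On $I_2(s)$, use (5) with $\beta=\nu+p/2$. By Cauchy–Schwarz, the contribution of $I_2$ is at most
$$
\Big(\sum_{j=1}^n\int\big(\|e_j(s,\cdot)\|_{\nu+p/2}+1\big)^2w(s)\,ds\Big)^{1/2}\Big(\int\sum_{j\in I_2(s)}\sigma_{\nu+p/2,j}(s)^2\,w(s)\,ds\Big)^{1/2}.
$$
The first factor is at most $C\sqrt n$, by the second bound of Lemma 1 and Assumption 2. The second factor involves only variances of rank greater than $n_0$. Together with (3), we obtain
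$$
R_T\le C\Big[1+\sum_{\ell=1}^{n_0}\ell^{-\nu/d}+\Big(n\sum_{\ell=n_0+1}^{n}\ell^{-(2\nu+p)/d}\Big)^{1/2}\Big].
$$

For $d\le\nu$, take $n_0=n$. For $d\ge2\nu+p$, take $n_0=0$. These choices give four of the five cases. For $\nu<d<2\nu+p$, the bracket is at most
$$
C\Big(n_0^{(d-\nu)/d}+n^{1/2}\,n_0^{(d-2\nu-p)/(2d)}\Big).
$$
With $n_0=\lceil n^{d/(p+d)}\rceil$, both terms are of order $n^{(d-\nu)/(p+d)}$.

Finally, $R_T\le2HLT$ always. With $\delta=1/T$, the failure event adds at most $2HL$ to the expected regret. ∎

### C.3 Proof of Corollary 2

Steps 2–4 above use only two properties of the labels: they are $\eta$-accurate on $K_{j,h}$, and $\mu_{j,h}(K_{j,h}^c)\le1/T$. We obtain both from the base episode, and simply repeat the base profile for the rest of the round.

The map to be estimated is $\Gamma$-Lipschitz with $\Gamma=L_f(1+L)$. Partition the ball into $M\le C'\eta^{-p}$ cells of diameter at most $\eta/(2\Gamma)$. Let $K_{j,h}$ be the union of the cells with $\mu_{j,h}$-mass at least $1/(MT)$. The remaining cells have total mass at most $1/T$.

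On each retained cell, let $\hat F_{j,h}$ be the average next state of the tracked agents in that cell. By the Chernoff bound, the cell contains at least $N/(2MT)$ of these agents, except with probability $\exp(-N/(8MT))$. Given this, their average noise has norm at most $\eta/2$, except with probability $2p\exp(-N\eta^2/(16p\sigma^2MT))$. On both events, the label is $\eta$-accurate throughout the cell.

Take a union bound over cells, steps and rounds. Since $1/\eta$ is polynomial in $T$, the stated value of $N$ suffices. ∎

## D Lower Bound Proof

### D.1 The environment

Place $2k+4$ translates of $[-4,4]^p$, called *rooms*, along the first axis. Consecutive centers are $10+1/L_\pi$ apart. Name the rooms $X_0,\dots,X_k,Y_0,\dots,Y_k,Z,Z'$, and center $Y_0$ at the origin. The successor of $X_i$ is $Y_i$, the successor of $Y_0$ is $Z$, and the successor of every other room is $Z'$.

Define the following functions on the rooms:

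- $\operatorname{next}(s)$ is the center of the successor of the room containing $s$.
- $\chi(s)$ equals one on $Y_0$ and zero on the other rooms.
- For a room $V$, $\psi_V(s)$ is the first coordinate of $s$ relative to the center of $V$ when $s\in V$, and zero on the other rooms.

All of these depend only on the first coordinate of $s$. Extend them linearly in that coordinate between rooms, and by constants beyond the outermost rooms. Every gap has length at least two and at least one fifth of the spacing. The Lipschitz constants are therefore bounded in terms of $k$ alone.

Let $\mu_0$ be uniform on $X_0\cup\dots\cup X_k$, and let the noise be uniform on $[-2,2]^p$. Below, $a_1$ denotes the first coordinate of an action and $\mathbf e_1$ a first basis vector. Given a 1-Lipschitz function $\operatorname{toll}:\mathcal A\to[0,1]$, set
$$
f_0(s,a,\mu)=\operatorname{next}(s)+a_1\mathbf e_1,\qquad r(s,a,\mu)=\psi_Z(s)-\chi(s)\big(a_1+\operatorname{toll}(a)\big).
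$$
For $1\le i\le k$, let $m_i(\mu)$ be $(k+1)\int\psi_{Y_i}d\mu$, clipped to $[0,1]$.

The unknown function is $g=\gamma\mathbf e_1$. The scalar function $\gamma$ vanishes unless $s\in E=[0,1]^p\subset Y_0$, and it satisfies
$$
\|\gamma\|_\nu\le B,\qquad 0\le\gamma\le1,\qquad|\nabla\gamma|\le1/2.\tag{6}
$$

Every agent moves from its room into the successor room. Assumption 1 holds once $L$ exceeds a constant depending on $k$. All densities are at most one, so Assumption 2 holds with $w$ the indicator of the rooms, once $\Lambda\ge(2k+4)8^p$. Assumption 3 holds because $\partial_{a_1}f=(1+\partial_{a_1}\gamma)\mathbf e_1\ne0$.

Room $Y_0$ is occupied only at step 1, and room $Z$ only at step 2. The distribution $\mu_1$ does not depend on $\gamma$. For every policy, its density is at most $\rho=4^{-p}/(k+1)$ on $Y_0$, and equal to $\rho$ on $E$. Write $a(s)=\pi_1(s,\mu_1)$ and $m=m(\mu_1)$. Since the noise is centered and $H\ge3$, the terms in $a_1$ cancel, and
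$$
J(\pi,g)=\rho\int_E\gamma(s,a(s),m)\,ds-\operatorname{cost}(\pi),\qquad \operatorname{cost}(\pi)=\int_{Y_0}\operatorname{toll}(a(s))\,\mu_1(ds).\tag{7}
$$
Every $m\in[0,1]^k$ can be reached by playing $m_i\mathbf e_1$ on $X_i$ at step 0. The gaps between rooms exceed $1/L_\pi$, so linear interpolation makes this policy admissible.

### D.2 Searching in parallel

Let $(\gamma_\alpha)_{\alpha\in I}$ be a finite family of such functions. We say that $\pi$ *touches* $\alpha$ if $\gamma_\alpha(s,a(s),m)\ne0$ for some $s$. Let $\#(\pi)$ be the number of indices that $\pi$ touches. Neither $\#(\pi)$ nor $\operatorname{cost}(\pi)$ depends on the true $\gamma$.

**Lemma 6.** *Suppose that $G>0$ and $c_1\in(0,1]$ satisfy the following conditions for all $\alpha\in I$ and $\pi\in\Pi$:*

1. $J^*(\gamma_\alpha\mathbf e_1)\ge G$;
2. $G+\operatorname{cost}(\pi)\ge c_1G\,\#(\pi)$;
3. $\#(\pi)\le|I|/4$.

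*Then every fully informed learner has $\mathbb ER_T\ge\frac G2\min\{T,c_1|I|/4\}$ for some $\alpha$.*

*Proof.* Fix the learner's internal randomness, and the initial states and noises of all observed agents. Run the learner with $\gamma=0$, and call its profiles $\pi^1,\dots,\pi^T$. Let $t_*$ be the first episode by the end of which at least $|I|/4$ indices have been touched. If there is no such episode, let $t_*=T$.

By condition 3, at least half of the indices are untouched after episode $t_*$. For each such $\alpha$, induction on the episodes shows that the run under $\gamma_\alpha$ agrees with this run through episode $t_*$. The regret of later episodes is nonnegative. So by (7) and conditions 1 and 2, the regret under $\gamma_\alpha$ is at least
$$
\sum_{t\le t_*}\big(G+\operatorname{cost}(\pi^t)\big)\ge G\min\{T,c_1|I|/4\}.
$$
Average over $\alpha$ and over the fixed randomness. ∎

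In each dimension, fix a smooth function $\varphi$ with values in $[0,1]$ that equals one for $|z|_\infty\le1/16$ and zero for $|z|_\infty\ge1/8$. Below, $M$ is a positive integer, and $c_0\in(0,1]$ is a small constant independent of $M$ and $L_\pi$.

### D.3 Proof of Theorem 3(a)

In this subsection, the constants $c,C,c_1,M_0$ may depend on $L_\pi$. Divide $[0,1]^{p+d}$ into $M^{p+d}$ equal cubes with centers $z_\alpha=(s_\alpha,a_\alpha,m_\alpha)$. Set
$$
\gamma_\alpha(z)=c_0M^{-\nu}\varphi(M(z-z_\alpha)).
$$
A change of variables in the Fourier integral gives $\|\varphi(M\cdot)\|_\nu\le M^\nu\|\varphi\|_\nu$. Since $\nu>1$, (6) holds for small $c_0$.

Let $W=\{a\in\mathcal A:Ma_i\in\mathbb Z\text{ for some }i\}$ be the union of the cell boundaries in action space. Define
$$
\operatorname{toll}(a)=b_0M\operatorname{dist}_\infty(a,W),\qquad b_0=c_0M^{-\nu}(1+8/L_\pi)^{-p}.
$$
The toll is 1-Lipschitz and at most $b_0/2$. It is at least $b_0/4$ within sup-distance $1/(4M)$ of any $a_\alpha$.

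**Condition 1.** Let $E_\alpha$ be the cube of side $1/(8M)$ centered at $s_\alpha$. Steer the statistics to $m_\alpha$, and at step 1 play
$$
a(s)=a_\alpha+\mathbf e_1\min\Big\{\frac1{2M},\ L_\pi\operatorname{dist}_\infty(s,E_\alpha)\Big\}.
$$
This policy is admissible. The agents in $E_\alpha$ contribute $\rho c_0M^{-\nu}(8M)^{-p}$ to the first term of (7). Outside a cube of side $(1+8/L_\pi)/(8M)$, the action lies in $W$ and the toll vanishes. By the choice of $b_0$, the cost is at most half of that contribution. Condition 1 thus holds with
$$G=\tfrac12\rho c_08^{-p}M^{-\nu-p}.$$

**Conditions 2 and 3.** Suppose $\pi$ touches $\alpha$ at the state $s'$. Consider the ball of radius $\min\{1,1/L_\pi\}/(8M)$ around $s'$. On this ball, the pair $(s,a(s))$ stays within sup-distance $1/(4M)$ of $(s_\alpha,a_\alpha)$. The ball therefore lies in $E$, and the toll on it is at least $b_0/4$.

All indices touched by $\pi$ have the same $m_\alpha$, so their pairs $(s_\alpha,a_\alpha)$ are distinct. Their balls are consequently disjoint, and
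$$
\operatorname{cost}(\pi)\ge c\,b_0M^{-p}\,\#(\pi)\ge c_1G\,\#(\pi),\qquad \#(\pi)\le CM^p .
$$
This proves condition 2. Since $d\ge1$, it also proves condition 3 for all $M\ge M_0$.

If $d>\nu$, take $M=\max\{M_0,\lceil T^{1/(p+d)}\rceil\}$. Then $|I|\ge T$, and Lemma 6 gives
$$\mathbb ER_T\ge cTM^{-\nu-p}\ge cT^{(d-\nu)/(p+d)}.$$
If $d\le\nu$, take $M=M_0$ to obtain $\mathbb ER_T\ge c$. ∎

### D.4 Proof of Theorem 3(b)

We now use lower bumps that extend over a fixed set of states. Divide $[0,1]^d$ into $M^d$ equal cubes with centers $x_\alpha=(a_\alpha,m_\alpha)$, and let $s_*$ be the center of $E$. Set
$$
\gamma_\alpha(s,x)=c_0M^{-\nu-p/2}\varphi(s-s_*)\,\varphi(M(x-x_\alpha)),\qquad \operatorname{toll}(a)=\min_\alpha|a-a_\alpha|_\infty .
$$
Rescaling only the $d$ variables $x$ multiplies the squared norm by at most $M^{2\nu+p+d}M^{-d}=M^{2\nu+p}$. So (6) holds for small $c_0$. Steering to $m_\alpha$ and playing the constant action $a_\alpha$ gives condition 1 with
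$$G=\rho c_08^{-p}M^{-\nu-p/2}.$$

**Small $L_\pi$.** Let $L_\pi=1/(2\sqrt p\,M)$. Then $a(E)$ has diameter at most $1/(2M)$. Bumps with the same $m_\alpha$ are at least $3/(4M)$ apart in action space, so $\#(\pi)\le1$. Conditions 2 and 3 hold with $c_1=1$ for $M\ge M_0=4$.

**Prescribed $L_\pi$, with $\nu\ge1+p/2$.** Here the constants may depend on $L_\pi$. Condition 2 is immediate when $\#(\pi)\le1$, so suppose $\#(\pi)\ge2$.

The set $a(E)$ is connected and meets the bumps of at least two action cells. So for each touched $\alpha$, some $s'\in E$ satisfies $|a(s')-a_\alpha|_\infty=1/(4M)$. Intersect $E$ with the ball of radius $\min\{1,1/L_\pi\}/(8M)$ around $s'$. This set has volume at least $cM^{-p}$, and on it
$$\frac1{8M}\le|a(s)-a_\alpha|_\infty\le\frac3{8M}.$$
These sets are disjoint for distinct touched indices, and the toll on them is at least $1/(8M)$. Since $p+1\le\nu+p/2$, we obtain
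$$
\operatorname{cost}(\pi)\ge cM^{-p-1}\,\#(\pi)\ge c_1G\,\#(\pi),\qquad\#(\pi)\le CM^p .
$$
As $d>p$, conditions 2 and 3 hold for all $M\ge M_0$.

In both cases, take $M=\max\{M_0,\lceil T^{1/d}\rceil\}$. Then $|I|\ge T$, and Lemma 6 gives
$$
\mathbb ER_T\ge cTM^{-\nu-p/2}\ge cT^{1-(2\nu+p)/(2d)}.\qquad∎
$$
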